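# On the Existence of Local Condorcet Winners in Block Isotropic Gaussian Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** A skew-symmetric function $f$ on $\mathbb R^D\times\mathbb R^D$ defines a contest in which $x$ beats $y$ when $f(x,y)>0$. A local Condorcet winner is a point that no nearby point beats. We ask whether a block isotropic Gaussian field has one. We assume that the base field has continuous paths and covariance $h(|\cdot|^2)$, with $h$ completely monotone and nonconstant. For $D\ge2$, we prove that local winners exist if and only if $h''(0)<\infty$, which is the condition under which the field has a local quadratic approximation. No regular variation of the kernel is assumed. When $h''(0)<\infty$, we express the intensity of winners as an expectation over a real Ginibre matrix, and show that for a fixed kernel it decays like $3^{-D^2/4+o(D^2)}$. The criterion fails for $D=1$: the Matérn field of smoothness two has local winners on the line and in no higher dimension.

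## 1 Introduction

A skew-symmetric function records the advantage of one input over another. Such functions describe preferences between alternatives [7], competition between agents with given traits [6], and flows on networks [16]. When the mechanism is unknown, the function may be drawn from a Gaussian field. The block isotropic fields studied by Richland and Strang [16] and by Jeong and Strang [12] are a natural choice. Jeong and Strang describe the quadratic approximation of such a field at a matched input $(z,z)$. It is built from three independent Gaussian objects: a gradient, a symmetric matrix and a skew-symmetric matrix. The variances of both matrices are proportional to $h''(0)$, where $h$ is the kernel of the base field.

We ask whether the contest has a point that is unbeaten in its own neighborhood. If $f(x,y)=U(x)-U(y)$, these points are the local maxima of the utility $U$, and roughness is no obstacle to their existence. A general skew-symmetric function has cycles, and there is no quantity to maximize. Each fixed point is almost surely beaten, so the question concerns exceptional points.

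Our main result (Theorem 12) treats all nonconstant completely monotone kernels whose base field is continuous. **If $D\ge2$, then local winners exist almost surely when $h''(0)<\infty$, and almost surely there are none when $h''(0)=\infty$.** The divergence may be arbitrarily slow or irregular. When $h''(0)<\infty$ we also compute the intensity of winners (Theorem 5) and its decay in the dimension (Proposition 6). Theorem 13 shows that the restriction $D\ge2$ is needed.

The nonexistence proof rests on a special feature of block isotropy: the payoffs against a fixed point along perpendicular lines are independent. On each line, skew-symmetry bounds the probability of being unbeaten beyond distance $\ell$ by a multiple of $\ell$. The $D$ coordinate axes therefore give a factor $\ell^D$, which exactly balances the number of cells of side $\ell$. Diagonal directions cost a further constant factor each time the variance of the coarse-grained Hessian doubles. Most of the work lies in passing from a winner to a grid point without losing this gain.

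Winners and stable strategies have been studied in finite random games, for example in [5, 11]. The classical instability of majority rule [15] concerns profiles of voters rather than Gaussian payoffs. The closest work on Gaussian fields counts equilibria of smooth non-gradient vector fields by the Kac–Rice formula [10, 2]. Section 4 follows that approach, with a condition on the symmetric part of the Jacobian in place of a condition on its spectrum. That method needs a Hessian and gives no information when $h''(0)=\infty$. In the classical crossing problem, a divergent spectral moment makes the expected count infinite [18], whereas here it makes the count zero. Lemma 3 adapts Molchan's idea of deriving persistence estimates from the location of a maximum [14]. We know of no earlier necessary and sufficient condition for local winners in these fields.

Section 2 recalls the Gaussian tools. Section 3 introduces the model and the payoffs against a fixed point. Section 4 treats fields that have a quadratic approximation, and Section 5 treats those that do not. Section 6 concerns dimension one. Covariance estimates are derived in the appendix.

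## 2 Preliminaries on Gaussian Random Fields

We use the following standard facts [1, 4]. Let $f$ be a centered Gaussian field. Its Cameron–Martin space consists of the functions $\varphi=\operatorname{Cov}(f,Z)$, with $Z$ in the closed linear span of the values of $f$, and $\|\varphi\|^2=\operatorname{Var}Z$. For a functional $\Psi$, let $\sigma(\Psi)$ be the least constant such that $|\Psi(f+\varphi)-\Psi(f)|\le\sigma(\Psi)\|\varphi\|$.

**Proposition 1 (Gaussian Tools).**

1. For every event $\mathcal G$, $\ \mathbb P(f\in\mathcal G)=\mathbb E[e^{Z-\operatorname{Var}Z/2};\,f-\varphi\in\mathcal G]$.
2. Each tail of $\Psi-\mathbb E\Psi$ beyond $t>0$ has probability at most $e^{-t^2/2\sigma(\Psi)^2}$.
3. A measurable seminorm $Y$ satisfies $\sigma(Y)\le C\,\mathbb EY$ and $\mathbb EY^p\le C_p(\mathbb EY)^p$.
4. If a centered Gaussian process on $[0,1]^D$ has variances at most $1$ and increment variances at most $|z-z'|$, then its $C^{1/4}$ norm has expectation at most $C_D$.

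**Convention.** Positive constants $c,C$ may change from line to line. They may depend on $D$, on the kernel, and on a fixed radius $r$. Further dependence is shown by a subscript.

## 3 Block Isotropic Gaussian Fields and Their Winners

### 3.1 Local Condorcet Winners

**Assumption.** Throughout, $u$ is a centered Gaussian field on $\mathbb R^{2D}$ with continuous paths and covariance $h(|w-w'|^2)$, where
$$h(\tau)=\int_0^\infty e^{-s\tau}\,\mu(ds)$$
for a finite nonzero measure $\mu$ on $(0,\infty)$. The associated block isotropic field is $f(x,y)=u(x,y)-u(y,x)$.

Up to an additive constant, which does not affect $f$, these are the nonconstant continuous radial covariances that are valid in every dimension [17]. They include the squared exponential, rational quadratic and Matérn kernels. We write $h''(0)=\int s^2\,d\mu\in(0,\infty]$.

As in [12],
$$\operatorname{Cov}\big(f(x,y),f(x',y')\big)=2h(|x-x'|^2+|y-y'|^2)-2h(|x-y'|^2+|y-x'|^2).\tag{1}$$
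The law of $f$ is invariant when one Euclidean motion is applied to both inputs. Since $h(\tau)\to0$ at infinity, $f$ is ergodic under these translations.

**Definition (Local Condorcet Winner).** A point $z$ is an *$r$-winner* if $f(x,z)\le0$ whenever $|x-z|\le r$. It is a *local winner* if it is an $r$-winner for some $r>0$.

### 3.2 Payoffs against a Fixed Point

**Notation.** We put $X(y)=f(y,0)$. By (1),
$$\operatorname{Cov}\big(X(y),X(y')\big)=2\int e^{-s(|y|^2+|y'|^2)}\big(e^{2s\,y\cdot y'}-1\big)\,d\mu.\tag{2}$$

**Lemma 2 (Perpendicular Lines Are Independent).** The restrictions of $X$ to the $D$ coordinate axes are independent and identically distributed.

*Proof.* The covariance (2) is rotation invariant and vanishes when $y\cdot y'=0$. ∎

**Lemma 3 (Winning along a Line).** For $0<\ell<r$, let
$$q(\ell,r)=\mathbb P\big(X(te_1)\le0\text{ for }\ell\le|t|\le r\big),$$
$$\mathcal A(\ell,r)=\{t\in[0,r]:f(t'e_1,te_1)\le0\text{ for }\ell\le|t'-t|\le r\}.$$
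Then $q(\ell,r)\le(2\ell/r)\,\mathbb P(\mathcal A(\ell,r)\ne\emptyset)$.

*Proof.* If $t,t'\in\mathcal A$ and $|t-t'|\ge\ell$, skew-symmetry gives $f(te_1,t'e_1)=0$. Since $f$ has positive variance off the diagonal, such pairs almost surely form a null set. Thus $|\mathcal A|^2\le2\ell|\mathcal A|$, so $|\mathcal A|\le2\ell$. By stationarity, $\mathbb E|\mathcal A|=rq(\ell,r)$. ∎

### 3.3 Frequency Bands

Let $\ell_j=2^{-j}$. Restricting $\mu$ to $(0,1]$ and to $(4^{j-1},4^j]$, $j\ge1$, represents $f$ as a sum of independent smooth block isotropic fields $f_j$, $j\ge0$. Let $\mu_j$ be the mass of the $j$th band.

Derivatives of $f_j$ of order $p$ have variance at most $C_p4^{jp}\mu_j$. Apply Proposition 1 on cubes of side $\ell_j$ and take a maximum over cubes. For $R\ge\ell_j$ this gives
$$\mathbb E\sup_{|x|,|y|\le R}|\nabla^pf_j(x,y)|\le C_p\,2^{jp}\sqrt{\mu_j\log(2R/\ell_j)}.\tag{3}$$

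## 4 Winners of Fields with a Quadratic Approximation

### 4.1 Second-Order Expansion at Matched Inputs

The condition $h''(0)<\infty$ does not make the paths $C^2$. We therefore begin with a pointwise expansion.

Let $g_j$ and $S_j$ be the gradient and Hessian of $X_j=f_j(\cdot,0)$ at $0$, and put $\beta_j=4^j\sqrt{\mu_j}$. Then $h''(0)<\infty$ exactly when $\sum\beta_j^2<\infty$. If the $\beta_j$ are bounded, (3) shows that $f$ is $C^1$. In that case we write $g(z)=\nabla_xf(x,z)|_{x=z}$.

**Lemma 4 (Expansion by Bands).** Suppose that the $\beta_j$ are bounded. There are variables $\xi_j\ge2^j|g_j|+|S_j|$, each depending only on $f_j$, such that $\mathbb E\xi_j^p\le C_p\beta_j^p$ and, for $\ell_{k+1}<|y|\le\ell_k$,
$$\Big|X(y)-g(0)\cdot y-\tfrac12\sum_{j\le k}y^{\mathsf T}S_jy\Big|\le2|y|^2\sum_{j\ge0}2^{-|j-k|}\xi_j.\tag{4}$$
If $h''(0)<\infty$, then almost surely $S=\sum_jS_j$ converges and
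$$X(y)=g(0)\cdot y+\tfrac12y^{\mathsf T}Sy+o(|y|^2).$$

*Proof.* Define
$$\xi_j=2^j|g_j|+|S_j|+\sup_{y\ne0}\frac{\big|X_j(y)-g_j\cdot y-\frac12y^{\mathsf T}S_jy\,\mathbf 1_{|y|\le\ell_j}\big|}{|y|^2\min(|y|/\ell_j,\ \ell_j/|y|)}.$$
For $|y|\le\ell_j$, use Taylor's theorem and (3) with $p=3$. For $|y|>\ell_j$, sum (3) with $p=0$ over dyadic shells. This gives $\mathbb E\xi_j\le C\beta_j$, and Proposition 1 gives the higher moments. Summing over $j$ proves (4).

If $\sum\beta_j^2<\infty$, then $\sum\xi_j^2<\infty$ almost surely, so $\xi_j\to0$. The independent centered series $\sum S_j$ also converges almost surely. ∎

### 4.2 Intensity of Local Winners

**Theorem 5 (Existence and Intensity).** Let $D\ge1$ and $h''(0)<\infty$. Then local winners exist almost surely. Their expected number per unit volume is
$$\lambda_D=\Big(\frac{2h''(0)}{\pi|h'(0)|}\Big)^{D/2}\,\mathbb E\big[\det G;\ G+G^{\mathsf T}\succ0\big],$$
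where $G$ is a $D\times D$ matrix of independent standard normal variables.

*Proof.* Differentiating (1) gives
$$\operatorname{Cov}\big(g_i(z),g_j(z')\big)=-4h'(2|z-z'|^2)\,\delta_{ij}.$$
Thus $g(z)$ has a density $p$ with $p(0)=(8\pi|h'(0)|)^{-D/2}$. The mean-square Jacobian $J(z)$ of $g$ has independent $N(0,16h''(0))$ entries. In the notation of [12], $J=H^{(1,1)}+H^{(1,2)}$, with $H^{(1,2)}$ skew-symmetric. Hence the matrix $S$ of Lemma 4 is the symmetric part of $J(0)$.

Every local winner is a zero of $g$. Since $J$ has all moments, $g$ is a continuous map in $W^{1,D+1}_{\rm loc}$. Such maps are differentiable almost everywhere and satisfy the area formula [13]. By stationarity, $g$ is almost surely differentiable at any given point.

Regress $f$ on $\theta=g(0)$, writing $f=f^\circ+\theta\cdot\varphi$ with $f^\circ$ independent of $\theta$. Then $g=g^\circ+e\theta$, where $e(z)=h'(2|z|^2)/h'(0)$ is positive and $C^1$. The zeros of $g$ are the solutions of $\Phi(z)=\theta$, where $\Phi=-g^\circ/e$. For a measurable weight $w\ge0$, the area formula gives
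$$\begin{aligned}\mathbb E\sum_{g(z)=0}w(z,f)&=\int\mathbb E\big[|\det\nabla\Phi(z)|\;w(z,f^\circ+\Phi(z)\cdot\varphi)\;p(\Phi(z))\big]\,dz\\&=p(0)\int\mathbb E\big[|\det J(z)|\,w(z,f)\ \big|\ g(z)=0\big]\,dz.\end{aligned}$$
For the second equality, note that $\nabla\Phi(z)=-J(z)/e(z)$ when $\theta=\Phi(z)$, and that $\theta\mapsto g(z)$ has Jacobian $e(z)^D$.

By stationarity take $z=0$. Conditioning on $g(0)=0$ leaves $J(0)$ unchanged. It subtracts from $X(y)$ the function
$$g(0)\cdot y\;h'(|y|^2)/h'(0)=g(0)\cdot y+O(|y|^3).$$
Under the conditional law, therefore, $X(y)=\frac12y^{\mathsf T}Sy+o(|y|^2)$, with $S$ almost surely nonsingular. So $0$ is a local winner exactly when $S\prec0$.

Take $w$ to be the indicator that $z$ is a local winner in the unit cube, and replace $J$ by $-4\sqrt{h''(0)}\,G$. A matrix with positive definite symmetric part has positive determinant, so the formula follows. Since $\lambda_D>0$, ergodicity gives almost sure existence. ∎

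**Example: Squared Exponential Kernel.** Let $h(\tau)=e^{-\tau/l^2}$. Then $\lambda_1=1/(\pi l)$. For $D=2$, write $\det G=a_0^2-a_1^2-a_2^2+a_3^2$ with independent $a_i\sim N(0,\frac12)$. The positivity condition is $a_0>\sqrt{a_1^2+a_2^2}$. Polar coordinates give the expectation $\frac{\sqrt2-1}4+\frac{2-\sqrt2}8=\frac{\sqrt2}8$. Hence $\lambda_2=1/(2\sqrt2\,\pi l^2)$.

### 4.3 Dependence on the Dimension

**Proposition 6 (Decay of the Intensity).** For a fixed kernel with $h''(0)<\infty$, we have $\lambda_D=3^{-D^2/4+o(D^2)}$.

*Proof.* Let $\Sigma=(G+G^{\mathsf T})/2$, a scaled GOE matrix. We use the known estimate $\mathbb P(\Sigma\succ0)=3^{-D^2/4+o(D^2)}$. Its constant was computed in [8], and the underlying large deviation principle is in [3].

Every fixed moment of $|\det G|$ is at most $e^{O(D\log D)}$, so Hölder's inequality gives the upper bound. On $\{\Sigma\succ I\}$ we have $\det G\ge\det\Sigma\ge1$. Shifting $G$ by $I$ and applying Hölder's inequality gives
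$$\mathbb P(\Sigma\succ0)\le e^{D/2\delta}\,\mathbb P(\Sigma\succ I)^{1-\delta}\qquad(0<\delta<1).$$
Letting $D\to\infty$ and then $\delta\to0$ gives the lower bound. ∎

## 5 Absence of Winners without a Quadratic Approximation

Until the statement of Theorem 12, we assume that $D\ge2$ and $h''(0)=\infty$, and we fix $r>0$.

### 5.1 Amplitudes on Dyadic Shells

**Notation.** Let $A_k=\{y:\ell_k\le|y|\le2\ell_k\}$, and write $\operatorname{avg}_{A_k}$ for the uniform average over $A_k$. Put
$$b_k=\int\min\big\{(s\ell_k^2)^2,\ (s\ell_k^2)^{-D/2}\big\}\,d\mu,\qquad V_k=16^kb_k.$$

The number $V_k$ plays the role of the variance of the Hessian at scale $\ell_k$. Directly from the definition,
$$b_k\to0,\qquad V_k\le V_{k+1}\le2^{D+4}V_k,\qquad V_k\to\infty,\qquad\mu_k\le16b_k\ \ (k\ge1).\tag{5}$$
Fix $k_0\ge1$ with $3\ell_{k_0}\le r$ and $V_{k_0}\ge2$. Let
$$\kappa(y,y')=\operatorname{Cov}\big(X(y)+X(-y),\ X(y')+X(-y')\big),$$
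and let $A_k^+$ be the $\ell_k/10$-neighborhood of $A_k$.

**Lemma 7 (Covariance of the Even Part).** The function $\kappa$ is nonnegative, and the following hold.

1. Let $k\le l$. Average $\kappa$ against probability densities on $A_k^+$ and $A_l^+$ that are bounded by $C\ell_k^{-D}$ and $C\ell_l^{-D}$. The result is at most $C4^{k-l}b_k$. If $l\ge k+3$, this bound holds pointwise on $A_k^+\times A_l^+$.
2. For $y\in A_k$, both $\kappa(y,y)$ and $\operatorname{avg}_{A_k}\kappa(y,\cdot)$ are at least $cb_k$.

The proof is in Appendix A.1.

**Definition (Peak).** An index $n$ is a *peak* if $b_j\le b_n$ for all $j\ge n$.

Since $b_j\to0$, every $j$ has a peak $n\ge j$ with $b_n\ge b_j$. For a peak $n>k_0$ we abbreviate
$$\rho=\ell_n,\qquad V=V_n,\qquad\Omega=[0,\rho]^D,\qquad a_k=\sum_{j=k}^{n-1}b_j+2b_n\quad(k\le n).$$
Let $W_n$ be the event that $\Omega$ contains an $r$-winner. For a function $F$ on $\Omega$, let $\|F\|_*$ be the $C^{1/4}$ norm of $F(\rho\,\cdot)$.

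Let $\bar X(y,z)$ be the average of $f(x,z)$ over the ball $|x-z-y|\le\rho/10$, and set
$$T(y,z)=\bar X(y,z)+\bar X(-y,z),\qquad L_i(z)=\bar X(\rho e_i,z)-\bar X(-\rho e_i,z).$$

**Lemma 8 (Averaged Payoffs).** Let $n$ be a peak, $k\le n$ and $y\in A_k$. Then
$$\operatorname{Var}T(y,z)\ge ca_k,\qquad\mathbb E\|T(y,\cdot)\|_*\le C\sqrt{a_k},\qquad\mathbb E\|L-L(0)\|_*\le C\sqrt{b_n}.$$
For fixed $z$, the vector $L(z)$ is independent of $T(\cdot,z)$. Its coordinates are independent, with a common standard deviation of at least $c\rho$.

The proof is in Appendix A.2.

### 5.2 Size of the Field near a Winner

A union bound over all cells controls the field only up to a factor $\sqrt{\log(1/\rho)}$. This is too large when $V$ grows slowly. The next lemma replaces it by $\sqrt{\log V}$, using the fact that a winner nearly annihilates $L$.

Define the seminorm
$$Y_0=b_n^{-1/2}\Big(\|L-L(0)\|_*+\sum_i\|T(\rho e_i,\cdot)\|_*\Big).$$
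Lemma 8 gives $\mathbb EY_0\le C$. At an $r$-winner $z$, both $\bar X(\pm\rho e_i,z)$ are nonpositive, so $|L_i(z)|\le|T(\rho e_i,z)|$. Therefore
$$\sup_\Omega|L|\le2\sqrt{b_n}\,Y_0=2\rho^2\sqrt V\,Y_0\quad\text{on }W_n.\tag{6}$$

**Lemma 9 (Seminorms at a Winner).** There is a constant $M$ with the following property. For every large peak $n$, and every measurable seminorm $Y$ with $\mathbb EY\le\sqrt{\log V}$ and $\sigma(Y)\le1$,
$$\mathbb P\big(W_n,\ Y+Y_0>M\sqrt{\log V}\big)\le\rho^D/V.$$

*Proof.* Put $Y'=Y+Y_0$, and normalize $L(0)$ to a standard normal vector $\zeta$. By (6), $|\zeta|\le\delta Y'$ on $W_n$, where $\delta=C\rho\sqrt V$.

Let $Y^\circ$ be the value of $Y'$ on $f-\mathbb E[f\mid\zeta]$. It is independent of $\zeta$, and $Y'\le Y^\circ+C_1|\zeta|$ for a constant $C_1$. Both $Y'$ and $Y^\circ$ have $\sigma\le C$. Both have mean at most $\sqrt{\log V}+C$, the second by Jensen's inequality.

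If $C_1\delta\le\frac12$, then $Y'\le2Y^\circ$ on $W_n$. Conditioning on $Y^\circ$ bounds the probability in question by
$$C\delta^D\,\mathbb E\big[(Y^\circ)^D;\ Y^\circ>\tfrac M2\sqrt{\log V}\big].$$
By concentration, this is at most $\rho^D/V$ for large $M$. If $C_1\delta>\frac12$, then $\rho^D/V\ge cV^{-1-D/2}$, and concentration of $Y'$ alone suffices. ∎

### 5.3 Regularity Forced by a Winner

Suppose that $r$-winners exist with positive probability. By stationarity there is then a $c_0>0$ such that
$$\mathbb P(W_n)\ge c_0\rho^D\quad\text{for all peaks }n.\tag{7}$$
We first show that this forces the amplitudes to decay regularly. Otherwise a winner would have to beat too many nearly independent opponents.

**Proposition 10 (Decay of the Amplitudes).** Assume (7). For every $\eta>0$ there is an $\varepsilon\in(0,\frac12)$ such that
$$b_j\le C_\eta\,4^{-\varepsilon(j-k)}\,V_k^{\varepsilon\eta}\,b_k\qquad(j\ge k\ge k_0).\tag{8}$$

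*Proof.* For a peak $n$ and $R\ge2$, let $I=\{k_0\le k<n:a_k\ge Rb_k\}$. We claim that there is a constant $K$ such that, for all large peaks and all $R\ge2$,
$$R\,|I|\le K\log V.\tag{9}$$

Assume that $I$ is nonempty, and put
$$\Psi(z)=\sum_{k\in I}a_k^{-1/2}\operatorname{avg}_{A_k}T(\cdot,z)_+.$$
This vanishes at an $r$-winner, while $\mathbb E\Psi(z)\ge c|I|$ by Lemma 8. The covariances of $T(\cdot,z)$ are nonnegative, so $\sigma(\Psi(z))^2$ is at most the variance of the same sum without positive parts. By Lemma 7,
$$\sigma(\Psi(z))^2\le C\sum_{\substack{k,l\in I\\k\le l}}\frac{4^{k-l}b_k}{\sqrt{a_ka_l}}\le\frac CR\sum_{\substack{k,l\in I\\k\le l}}\Big(\frac{16^ka_k}{16^la_l}\Big)^{1/2}\le\frac{C|I|}R.$$
For the last step, $16^ka_k$ is nondecreasing because $b_j\le16b_{j+1}$. It grows by a factor of at least $8$ after each $k\in I$, since then $a_{k+1}=a_k-b_k\ge a_k/2$. Concentration now gives
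$$\mathbb P\big(\Psi(z)\le\tfrac12\mathbb E\Psi(z)\big)\le e^{-cR|I|}.$$

Apply Lemma 9 to a small constant multiple of
$$|I|^{-1}\sum_{k\in I}a_k^{-1/2}\operatorname{avg}_{y\in A_k}\|T(y,\cdot)\|_*.$$
Take a net in $\Omega$ of mesh $\rho(\log V)^{-4}$, with at most $C(\log V)^{4D}$ points. On $W_n$, outside the exceptional event of Lemma 9, a net point $z$ nearest to the winner satisfies
$$\Psi(z)\le C|I|(\log V)^{-1/2}\le\tfrac12\mathbb E\Psi(z),\qquad|L(z)|\le C\rho^2\sqrt{V\log V}.$$
For fixed $z$, the variables $\Psi(z)$ and $L(z)$ are independent. Hence
$$\mathbb P(W_n)\le\rho^D/V+C(\log V)^{4D}\,\rho^D(V\log V)^{D/2}\,e^{-cR|I|}.$$
Together with (7), this proves (9).

Taking $R=K\log V+2$ in (9) makes $I$ empty. So $a_k\le Cb_k\log V$ for $k_0\le k<n$. Now fix $R$. For $j\notin I$ we have $a_{j+1}\le(1-1/R)a_j$, and therefore
$$b_n\le a_k\,e^{-(n-k-|I|)/R}\le C_R\,b_k\,e^{-(n-k)/R}\,V^{2K/R^2}.$$
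By (5), $V\le2^{(D+4)(n-k)}V_k$. For $R$ large and $\varepsilon=1/(2R)$, we obtain
$$b_n\le C_R\,4^{-\varepsilon(n-k)}\,V_k^{8K\varepsilon^2}\,b_k.$$
Choose $R$ so that also $8K\varepsilon\le\eta$. This proves (8) when $j$ is a large peak, and enlarging the constant covers the remaining peaks. For general $j$, use a peak $n\ge j$ with $b_n\ge b_j$. ∎

### 5.4 The Gain from Diagonal Directions

Put $k_1=k_0$, and let $k_{i+1}$ be the least $k\ge k_i+3$ with $V_k\ge2V_{k_i}$. Given a large $m$, let $N$ be the number of $i\ge1$ with $k_i\le m$. By (5),
$$c\log V_m\le N\le C\log V_m.$$
For $i\le N$, set $y_i^\pm=\ell_{k_i}(e_1\pm e_2)\in A_{k_i}$ and $E_i^\pm=X(y_i^\pm)+X(-y_i^\pm)$. Define
$$P_i=\frac{E_i^++E_i^-}{\sqrt{2\operatorname{Var}E_i^+}},\qquad Q_i=\frac{E_i^+-E_i^-}{\sqrt{2\operatorname{Var}E_i^+}}.$$

By (2), the sequences $E^+$ and $E^-$ are independent and identically distributed. So $P$ and $Q$ have the same covariance matrix, with unit diagonal. By Lemma 7, its entries for $i<j$ are at most $C(V_{k_i}/V_{k_j})^{1/2}\le C2^{-(j-i)/2}$. Its operator norm is therefore bounded. In particular, the Euclidean norm $|P|$ satisfies
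$$\mathbb E|P|\le C\sqrt{\log V_m},\qquad\sigma(|P|)\le C.\tag{10}$$

**Proposition 11 (Probability of Winning on All Shells).** For each $M_1$ there is a $\gamma>0$ such that, for large $m$, the event
$$\mathcal G_m=\Big\{X\le0\text{ on }\bigcup_{k=k_0}^mA_k,\quad|P|\le M_1\sqrt{\log V_m}\Big\}$$
has probability at most $C\ell_m^DV_m^{-\gamma}$.

*Proof.* Reflection in the first coordinate changes the sign of $Q$, and so does reflection in the second. Each $P_i$, and each value of $X$ on a coordinate axis, is fixed by at least one of these two reflections. Hence $Q$ is uncorrelated with all these variables. As everything is jointly Gaussian, $Q$ is independent of the whole collection.

By Lemmas 2 and 3, the constraints of $\mathcal G_m$ on the axes hold with probability at most $C\ell_m^D$. Condition on the axes and on $P$. If $|P|\le M_1\sqrt{\log V_m}$, then at least $N/2$ indices satisfy $|P_i|\le M_2$, where $M_2=CM_1$.

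On $\mathcal G_m$ we have $P_i\pm Q_i\le0$, so $|Q_i|\le|P_i|$. Thus the sum of $(|Q_i|-M_2)_+$ over those indices vanishes. This sum has conditional mean at least $c_{M_1}N$, and it has $\sigma\le C\sqrt N$. It therefore vanishes with conditional probability at most $e^{-c_{M_1}N}\le V_m^{-\gamma}$. ∎

### 5.5 The Existence Criterion

**Theorem 12 (Winners and Quadratic Approximation).** Let $D\ge2$, and let $f$ satisfy the Assumption of Section 3.1. If $h''(0)<\infty$, then $f$ almost surely has local Condorcet winners. If $h''(0)=\infty$, then almost surely it has none.

*Proof.* The first statement is part of Theorem 5. For the second, it suffices to fix a rational $r>0$ and contradict (7).

Let $\eta>0$ be small, and take $\varepsilon$ from Proposition 10. For a large peak $n$, put
$$m=n-\lceil3\eta\log_2V\rceil.$$
If $\eta$ is small enough in terms of $D$, then (5) gives
$$m\ge n/2,\qquad\ell_m\le2\rho V^{3\eta},\qquad V^{1/2}\le V_m\le V.$$

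*Step 1: Passing from the winner to the origin.* Define
$$\Gamma(x,z)=f(x,0)-f(x,z)-f(2z,z).$$
If $z\in\Omega$ is an $r$-winner, then $X(x)\le\Gamma(x,z)$ for $|x|\le2\ell_{k_0}$. Since $f$ vanishes on the diagonal,
$$\Gamma(x,z)=\big[f(x,0)-f(x,z)-f(0,0)+f(0,z)\big]-\big[f(0,z)-2f(z,z)+f(2z,z)\big].$$

Let $\Gamma_k=\sup_{A_k\times\Omega}|\Gamma|$ for $k_0\le k\le m$. For a smooth skew-symmetric function, $\Gamma_k$ is bounded by each of
$$3\sup|f|,\qquad C\rho\sup|\nabla f|,\qquad C\rho\ell_k\sup|\nabla^2f|,$$
where the suprema are over a ball of radius $C\ell_k$.

Use the first bound for the bands $j>n$ and the second for $k<j\le n$, together with (3). Use the third for $\sum_{j\le k}f_j$. The derivatives of this sum of order $p\ge2$ have variance at most $C_p4^{k(p-2)}V_k$, so it contributes at most $C\rho\ell_k\sqrt{V_k}=C2^{k-n}\sqrt{b_k}$. By (8),
$$\begin{aligned}\mathbb E\Gamma_k&\le C\sum_{j\ge k}2^{-(n-j)_+}\sqrt{(j-k+1)b_j}\\&\le C_\eta V^{\varepsilon\eta/2}\,2^{-\varepsilon(n-k)/2}\sqrt{b_k}\ \le\ C_\eta V^{-\varepsilon\eta}\,2^{-\varepsilon(m-k)/2}\sqrt{b_k}.\end{aligned}$$
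Put $d_k=2^{-\varepsilon(m-k)/4}$. It follows that the seminorm
$$Y_1=V^{\varepsilon\eta}\sum_{k=k_0}^m\frac{\Gamma_k}{d_k\sqrt{b_k}}$$
has mean at most $C_\eta$.

*Step 2: A shift that absorbs the error.* Let
$$Z=C_2\sum_{k=k_0}^md_k\,b_k^{-1/2}\operatorname{avg}_{A_k}X,\qquad\varphi=\operatorname{Cov}(f,Z).$$
Lemma 7 gives $\operatorname{Var}Z\le C_\eta$. Moreover,
$$\operatorname{Cov}\big(X(x),\operatorname{avg}_{A_k}X\big)=\tfrac14\operatorname{avg}_{A_k}\kappa(x,\cdot).$$
This is nonnegative everywhere and at least $cb_k$ on $A_k$. So for a suitable constant $C_2$,
$$\varphi(x,0)\ge d_k\sqrt{b_k}\qquad(x\in A_k,\ k_0\le k\le m).$$

*Step 3: Conclusion.* Apply Lemma 9 to suitable multiples of $Y_1$, $|Z|$ and $|P|$, using (10) for the last. On $W_n$, outside an event of probability $3\rho^D/V$,
$$Y_1+|Z|\le C_\eta\sqrt{\log V},\qquad|P|\le C_3\sqrt{\log V_m},$$
where $C_3$ does not depend on $\eta$. For large $n$, the bound on $Y_1$ gives $X(x)\le\Gamma_k\le d_k\sqrt{b_k}\le\varphi(x,0)$ on each $A_k$.

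Subtracting $\varphi$ changes $|P|$ by at most $C_\eta$. Hence, for large $n$, $f-\varphi\in\mathcal G_m$ with $M_1=2C_3$. The corresponding exponent $\gamma$ in Proposition 11 does not depend on $\eta$. The Cameron–Martin formula and the bound on $|Z|$ now yield
$$\mathbb P(W_n)\le\frac{3\rho^D}V+e^{C_\eta\sqrt{\log V}}\,\mathbb P(\mathcal G_m)\le\rho^D\Big(\frac3V+V^{3D\eta-\gamma/2+o(1)}\Big).$$
Choose $\eta<\gamma/(6D)$ and let $n\to\infty$ through the peaks. Since $V\to\infty$, this contradicts (7). ∎

**Example: Matérn Kernel.** The Matérn kernel of smoothness $\nu>0$ has $\mu(ds)\propto s^{-\nu-1}e^{-c/s}\,ds$. For $D\ge2$, local winners therefore exist exactly when $\nu>2$.

The Cameron–Martin space of the Matérn base field is a Sobolev space, which contains $C_c^\infty$. So the conclusion survives the addition of any fixed smooth skew-symmetric function, after a cutoff. In particular, let $D\ge2$, $\nu\le2$ and $t>0$, and fix a $C^\infty$ utility $U$. Then $U(x)-U(y)+tf(x,y)$ almost surely has no local winner, however strongly concave $U$ is and however small $t$ is.

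## 6 The One-Dimensional Exception

On the line there are no diagonal directions, and the criterion fails.

**Theorem 13 (Winners without a Hessian).** Let $D=1$ and $\mu((t,\infty))=O(t^{-2})$. Then local winners exist almost surely. This includes the Matérn kernel with $\nu=2$, for which $h''(0)=\infty$.

*Proof.* By Theorem 5 we may assume that $h''(0)=\infty$. The $\beta_j$ are bounded, so Lemma 4 applies. We will find an $r$ with $q(\ell_n,r)\ge c\ell_n$ for all large $n$. By Lemma 3, the decreasing compact sets $\mathcal A(\ell_n,r)$ then have a common point with positive probability. Such a point is an $r$-winner, and ergodicity finishes the proof.

Let $v_k=\sum_{j\le k}\operatorname{Var}S_j$ and $w_k=1+v_k$. Then $v_k\to\infty$, and $v_j-v_{j-1}\asymp\beta_j^2$ for $j\ge1$. By inserting independent Brownian bridges, write $-\sum_{j\le k}S_j=B(v_k)$ for a Brownian motion $B$. For small $a>0$ and large $n$, the event
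$$\mathcal B_n=\big\{B(v)\ge v^{1/3}\text{ for }1\le v\le v_n,\quad B(v_n)\ge a\sqrt{v_n}\big\}$$
has probability at least $cv_n^{-1/2}$.

To see this, recall that Brownian motion started at $x>0$ and killed at zero has density $x/R(\text{endpoint})$ with respect to the three-dimensional Bessel process $R$. Started from $x\in[2,3]$ at time $1$, the process $R$ stays above $v^{1/3}$ forever with probability at least some $p_0>0$, by the Dvoretzky–Erdős test [9]. For small $a$, $R(v_n)/\sqrt{v_n}$ lies in $[a,1/a]$ with probability at least $1-p_0/2$. The bound follows.

Let $\mathcal F_j=\{\xi_j>\Lambda w_j^{1/4}\}$. This event is independent of the increments of $B$ after $v_j$. If $v_j\le v_n/2$, the reflection principle bounds the conditional probability of $\mathcal B_n$, given the past at $v_j$, by $C(1+|B(v_j)|)v_n^{-1/2}$. The Cauchy–Schwarz inequality and the sixteenth moment of $\xi_j$ give
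$$\mathbb P(\mathcal B_n\cap\mathcal F_j)\le Cv_n^{-1/2}w_j^{1/2}\,\mathbb P(\mathcal F_j)^{1/2}\le C\Lambda^{-8}v_n^{-1/2}\beta_j^2w_j^{-3/2}.$$
If $v_j>v_n/2$, the first inequality holds trivially. Since $\sum\beta_j^2w_j^{-3/2}<\infty$, we can fix $\Lambda$ so that $\mathcal B_n\setminus\bigcup_j\mathcal F_j$ has probability at least $cv_n^{-1/2}$.

Put $\phi(y)=y\,h'(y^2)/h'(0)$ and $X^\circ=X-g(0)\phi$. The process $X^\circ$ is independent of $g(0)$. We have $|\phi(y)|\le|y|$, and $|y-\phi(y)|\le Cy^2$ because $\int s^{3/2}d\mu<\infty$. On the event just constructed, $|g(0)|\le C$, and (4) gives
$$X^\circ(y)\le y^2\big(-\tfrac12B(v_k)+Cw_k^{1/4}\big)\qquad(\ell_{k+1}<|y|\le\ell_k).$$
Also $|S_{k+1}|\le Cw_k^{1/4}$ on this event.

Choose a large fixed $k_*$. For $k_*\le k\le n$, the bound $B(v_k)\ge v_k^{1/3}$ gives $X^\circ(y)\le-\frac14y^2B(v_k)$ and $B(v_{k+1})\le2B(v_k)$. Hence $B(v_k)\ge2^{k-n}a\sqrt{v_n}$. With $r=\ell_{k_*}$, we have shown that
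$$\mathbb P\Big(X^\circ(y)\le-\tfrac a8\,\ell_n\sqrt{v_n}\,|y|\ \text{ for }\ell_n\le|y|\le r\Big)\ge cv_n^{-1/2}.$$
The independent event $|g(0)|\le\frac a8\ell_n\sqrt{v_n}$ has probability at least $c\ell_n\sqrt{v_n}$. When both occur, $X\le0$ for $\ell_n\le|y|\le r$. Thus $q(\ell_n,r)\ge c\ell_n$. ∎

## 7 Conclusion

For continuous base fields with completely monotone kernels and $D\ge2$, the condition that makes a quadratic approximation available also decides whether any point is locally unbeaten. When it holds, winners are counted by the gradient and Hessian blocks, and for a fixed kernel their intensity decays like $3^{-D^2/4+o(D^2)}$. When it fails, every point is beaten from arbitrarily nearby.

Two cases remain open. For $D=1$ we have proved only a sufficient condition, which is strictly weaker than $h''(0)<\infty$. We have also not treated isotropic kernels that are not completely monotone. Lemmas 2 and 3 do not rely on complete monotonicity, but Section 5 uses the positivity of $\kappa$.

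## Appendix A: Derivation of the Covariance Estimates

Write $\chi(t)=\min(1,t^{-D/2})$, so that $b_k=\int\min(1,s\ell_k^2)^2\chi(s\ell_k^2)\,d\mu$. We use two elementary bounds on the average of $e^{-s|y-y'|^2}$ over $y'$.

- It is at most $C\chi(s\ell^2)$ if $y'$ has a density bounded by $C\ell^{-D}$.
- The part of it from $|y-y'|\le\ell/5$ is at least $c\chi(s\ell^2)$ if each ball about $y$ of radius $t\le\ell/5$ has mass at least $c(t/\ell)^D$.

### A.1 Proof of Lemma 7

Let $d=\min(|y-y'|,|y+y'|)$. By (2),
$$\kappa(y,y')=8\int e^{-s(|y|^2+|y'|^2)}\big(\cosh(2s\,y\cdot y')-1\big)\,d\mu=4\int e^{-sd^2}\big(1-e^{-2s|y\cdot y'|}\big)^2d\mu\ge0.$$

On $A_k^+\times A_l^+$, the integrand is at most $Ce^{-sd^2}\min(1,s\ell_k\ell_l)^2$. If $l\le k+2$, averaging gives $Cb_k$. If $l\ge k+3$, then $d\ge\ell_k/2$, and the integrand is at most $C4^{k-l}(s\ell_k^2)^2e^{-s\ell_k^2/4}$. This proves part 1.

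If $y,y'\in A_k^+$ and $|y-y'|\le\ell_k/5$, then $y\cdot y'\ge c\ell_k^2$. Hence
$$\kappa(y,y')\ge c\int e^{-s|y-y'|^2}\min(1,s\ell_k^2)^2\,d\mu.\tag{11}$$
Setting $y'=y$, or averaging over $y'\in A_k$, proves part 2. ∎

### A.2 Proof of Lemma 8

Put $\omega(s)=\min(1,s\ell_k^2)^2\chi(s\rho^2)$. Summing geometric series gives $a_k\asymp\int\omega\,d\mu$. Averaging (11) over two copies of the ball of radius $\rho/10$ about $y$ gives $\operatorname{Var}T(y,z)\ge ca_k$.

For a signed measure $\alpha$, let $\|\alpha\|_s^2=\iint e^{-s|x-x'|^2}d\alpha\,d\alpha$. By (1),
$$\operatorname{Var}\iint f\,d\alpha\,d\alpha'\le2\int\|\alpha\|_s^2\,\|\alpha'\|_s^2\,d\mu.\tag{12}$$
Let $\pi_y$ be the uniform law on the ball of radius $\rho/10$ about $y$. Then $T(y,z)$ is the integral of $f$ against the translates by $z$ of $\alpha=\pi_y+\pi_{-y}$ and $\alpha'=\delta_0$.

Split $f$ into its independent parts with $s\ell_k^2\le1$ and $s\ell_k^2>1$. For the first part, replace $\alpha$ by $\alpha-2\delta_0$. This is allowed because each part vanishes on the diagonal. In both ranges, with $\tau_w$ denoting translation,
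$$\|\alpha\|_s^2\le C\omega(s),\qquad\|\tau_w\alpha-\alpha\|_s^2\le C\omega(s)\min(1,s|w|^2).$$
In the first range this follows from Taylor's theorem, since $\alpha$ has vanishing moments of orders zero and one, and $\|\nabla^p\delta_x\|_s\le C_ps^{p/2}$. In the second it follows from $\|\pi_y\|_s^2+s^{-1}\|\nabla\pi_y\|_s^2\le C\chi(s\rho^2)$.

Also $\|\delta_0\|_s=1$ and $\|\delta_w-\delta_0\|_s^2\le2\min(1,s|w|^2)$. So (12) gives $\operatorname{Var}T(y,z)\le Ca_k$. Using $\min(1,s|w|^2)\le\sqrt s\,|w|$, it also gives
$$\operatorname{Var}\big(T(y,z+w)-T(y,z)\big)\le C\frac{|w|}\rho\Big(a_k+\sum_{j>n}2^{-(D-1)(j-n)}b_j\Big)\le C\frac{|w|}\rho\,a_k.$$
The last step uses that $n$ is a peak and that $D\ge2$.

For $L_i$, take $\alpha=\pi_{\rho e_i}-\pi_{-\rho e_i}$. The same norm bounds hold with $\min(1,s\rho^2)\chi(s\rho^2)$ in place of $\omega$. For $|w|\le\sqrt D\rho$, the integrand for the increment is at most $C(s\rho^2)^2|w|/\rho$ when $s\rho^2\le1$. The range $s\rho^2>1$ is handled as before. Thus the increment variance is at most $Cb_n|w|/\rho$. Proposition 1 now gives both bounds on $\|\cdot\|_*$.

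Finally, consider coordinate reflections about $z$. The variable $L_i(z)$ is odd under the $i$th reflection and even under the others, so the coordinates of $L(z)$ are independent. They have equal variances by isotropy. Under reflection through the point $z$, $L(z)$ is odd and $T(\cdot,z)$ is even, so these are independent too. By (2),
$$\operatorname{Var}L_i=8\iiint e^{-s(|y|^2+|y'|^2)}\sinh(2s\,y\cdot y')\,d\pi_{\rho e_i}(y)\,d\pi_{\rho e_i}(y')\,d\mu\ \ge\ c\rho^2\int se^{-3s}\,d\mu.\qquad∎$$
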